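# Best possible accuracy of cumulant-based theories for condensation transitions in sums of stretched-exponential random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P_N(A)$ be the density of a sum of $N$ independent variables with the (I) one-sided or (II) two-sided density $p(x)\propto e^{-|x|^\alpha}$, where $0<\alpha<1$. Put $\beta=\alpha/(2-\alpha)$ and $\gamma=1/(2-\alpha)$. In the regime $A-\langle A\rangle=yN^\gamma$, with $y>0$ fixed, one has $P_N\sim e^{-N^\beta f(y)}$, and a condensation transition occurs. A recent subleading-order theory corrects this estimate using the cumulants of $p$ and the asymptotic form of its tail. We determine how accurate any theory with these inputs can be. Consider the densities that share the first $n\simeq\nu N^\beta$ cumulants of $p$ and agree with $p$ within a relative tolerance $\rho(x)$, where $\ln\rho=o(|x|^\alpha)$. We prove that the smallest possible worst-case error over these densities is $e^{-N^\beta[E(y,\nu)+o(1)]}$. The exponent $E$ is explicit, and a Gauss-quadrature formula that uses only the cumulants attains it. In the condensed phase, the relative error is exponentially small in $N^\beta$ if and only if $\nu$ exceeds an explicit threshold. Even when all cumulants are known, $E$ remains finite in case (II), and in case (I) for $\alpha<1/2$. It is then given by a complex saddle point and is analytic across the transition.

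## I. Introduction

Sums $A=x_1+\dots+x_N$ of independent and identically distributed (i.i.d.) random variables are the simplest setting in which a large deviation can arise through two competing mechanisms. Suppose that the summands have a stretched-exponential tail. Moderate deviations of $A$ are then shared among all the summands and are nearly Gaussian, whereas very large deviations are carried by a single summand. The change of mechanism is known as a condensation transition. Its mathematical theory goes back to Nagaev [1] and was developed further in Refs. [2–4]. In particular, finitely many terms of the Cramér series are known to give asymptotic formulas with relative error $o(1)$, for tail probabilities and for lattice variables [1–3].

The leading-order theory converges slowly near the transition. Smith [5] therefore developed a subleading-order theory whose inputs are the cumulants of the summands and the asymptotic form of their tail. It contains a series that is expected to diverge, and the best point at which to truncate it was left open. Bassanoni and Hamdi [6] subsequently expanded around the big-jump configuration, truncating at the smallest term. Burov [7] proposed a hierarchy of approximations that uses the full density of the summands.

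This raises the question of how far the approach of Ref. [5] can be taken, by keeping more cumulants, by resumming the series, or by describing the tail more precisely. Here we answer it on the exponential scale, with matching upper and lower bounds. We treat the two examples of Ref. [5],
$$
p(x)\propto e^{-|x|^\alpha},\quad x\in\Sigma,\qquad
\Sigma=\begin{cases}[0,\infty), & \text{case (I)},\\ \mathbb R, & \text{case (II)},\end{cases}\tag{1}
$$
with $0<\alpha<1$.

The closest result of this type that we know is due to Do and Dao [8]. They find the optimal rate for recovering a Gaussian mixture, in total variation, from the moments of a sub-Gaussian mixing law. Our problem differs in three ways: it is nonlinear in the unknown law, it is pointwise in a large-deviation regime, and the moments need not determine the law. The last phenomenon has been known since Stieltjes [9]. Our main tools are the potential theory of the weight $e^{-|x|^\alpha}$ [10, 11], Biane's curve from free probability [12], and Bergström's expansion [13], which also underlies Ref. [7].

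Section II defines the problem and states the results. Section III solves a linear version of it, in which one summand is added to a Gaussian background. Section IV reduces the full problem to this version and completes the proofs. Section V discusses the results. One estimate is deferred to the Appendix.

## II. Best possible accuracy at $N\gg1$: General overview

### A. Leading-order behavior and definition of the error

Let $\mu$ and $\sigma^2$ be the mean and variance of $p$. Throughout the paper $y>0$ is fixed, and
$$
A=N\mu+yL,\qquad L=N^{\gamma},\qquad M=N^\beta=L^\alpha=L^2/N .
$$
The known leading-order behavior [1, 4, 5] is
$$
P_N(A)=e^{-M[f(y)+o(1)]},\qquad f(y)=\min_{z}F(y,z),\qquad F(y,z)=|z|^\alpha+\frac{(y-z)^2}{2\sigma^2}.\tag{2}
$$
Let $y_l$ be the minimum of $z+\sigma^2\alpha z^{\alpha-1}$ over $z>0$. The function $F(y,\cdot)$ has a nonzero local minimum only if $y>y_l$. This minimum lies at the larger root $z_*$ of $y=z+\sigma^2\alpha z^{\alpha-1}$, and we write $f_2(y)=F(y,z_*)$. There is a critical point $y_c>y_l$. For $y<y_c$ (the homogeneous phase) the unique global minimizer is $0$. For $y>y_c$ (the condensed phase) it is $z_*$, and the condensate has size $z_*L$.

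Fix a positive continuous function $\rho$ on $\Sigma$ with $\ln\rho(x)=o(|x|^\alpha)$ as $|x|\to\infty$. For $3\le n\le\infty$, let $\mathcal C_n$ be the set of probability densities $q$ on $\Sigma$ that have the same first $n$ cumulants as $p$ and satisfy
$$
|q(x)-p(x)|\le\rho(x)\,p(x).
$$
Write $Q_N=q^{*N}$, and define
$$
\Delta_{N,n}=\sup_{q\in\mathcal C_n}|Q_N(A)-P_N(A)| .
$$

The tolerance $\rho$ describes what is known about the tail. For $\rho=e^{-|x|^{\alpha/2}}$, all members of $\mathcal C_n$ have the same tail to every algebraic order. For $\rho=e^{|x|^{\alpha/2}}$, only an upper bound on the tail is known.

A theory whose inputs are common to all members of $\mathcal C_n$ predicts the same number for all of them. Its worst-case error is therefore at least $\Delta_{N,n}/2$. When $\rho\to0$ at infinity, this applies to the formulas of Ref. [5], however they are truncated or resummed.

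### B. The error exponent

Let $\Sigma_t=\Sigma\cap[-t,t]$, and let $\omega_t$ be the arcsine probability measure on this interval. The Green function of $\mathbb C\setminus\Sigma_t$ with pole at infinity is
$$
g_t(z)=\int\ln\left|1-\frac zs\right|d\omega_t(s)=
\begin{cases}\operatorname{Re}\operatorname{arccosh}(2z/t-1), & \text{(I)},\\ \operatorname{Re}\operatorname{arccosh}(z/t), & \text{(II)}.\end{cases}
$$
For $0<\nu<\infty$, define $a>0$ by
$$
\nu=c\,a^\alpha,\qquad
c=\frac{\Gamma(\alpha+\frac12)}{\sqrt\pi\,\Gamma(\alpha)}\ \ \text{(I)},\qquad
c=\frac{2\,\Gamma(\frac{\alpha+1}2)}{\sqrt\pi\,\Gamma(\frac\alpha2)}\ \ \text{(II)}.
$$
The measure $m=c\int_0^a\omega_t\,d(t^\alpha)$ has mass $\nu$. It is the equilibrium measure in the field $|x|^\alpha$, and $a$ is the Mhaskar–Rakhmanov–Saff number [10, 11]. Set
$$
U(z)=c\int_0^a g_t(z)\,d(t^\alpha),\qquad G(z)=\int\frac{dm(s)}{z-s},\tag{3}
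$$
$$
\Phi(z)=U(z)+\operatorname{Re}\frac{(y-z)^2}{2\sigma^2},\qquad Y(z)=z+\sigma^2G(z).
$$
The saddle points of $\Phi$ are the solutions of $Y(z)=y$.

On $[a,\infty)$ the function $Y$ is strictly convex. It decreases from $y_a=a+\sigma^2\alpha a^{\alpha-1}$ to a minimum $y_b$, attained at a point $b_+>a$. We define $z_0$ as follows (Sec. III A shows that it is well defined).

- For $y<y_b$, $z_0$ is the unique solution of $Y(z)=y$ with $\operatorname{Im}z>0$.
- For $y_b\le y\le y_a$, $z_0$ is the solution in $[a,b_+]$.
- For $y>y_a$, $z_0=a$.

With $S=\Phi(z_0)$, the error exponent is
$$
E(y,\nu)=\begin{cases}\min\{S,\,f_2(y)\}, & \text{if } y>y_l\text{ and }z_*>a,\\ S, & \text{otherwise}.\end{cases}\tag{4}
$$

We put $E(y,0)=f(y)$. To define $E(y,\infty)$, let $\vartheta=\pi\alpha$ in case (I) and $\vartheta=\pi\alpha/2$ in case (II). If $\vartheta<\pi/2$, then
$$
E(y,\infty)=\operatorname{Re}\left[(1-i\tan\vartheta)\,z_0^\alpha+\frac{(y-z_0)^2}{2\sigma^2}\right],\tag{5}
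$$
where $z_0$ is the unique critical point of the bracket in the upper half-plane. In the remaining case, which is (I) with $\alpha\ge1/2$, we put $E(y,\infty)=\infty$.

### C. Main results

In all three theorems $n=n(N)\ge3$ and $n/M\to\nu\in[0,\infty]$ as $N\to\infty$.

**Theorem 1 (best possible accuracy).** For every $y>0$ and every tolerance $\rho$ as above,
$$
\lim_{N\to\infty}-N^{-\beta}\ln\Delta_{N,n}=E(y,\nu).
$$
The value $n=\infty$ is allowed.

For finite $n$, let $\xi_j$ and $\pi_j$ be the nodes and weights of the Gauss quadrature rule for $p$ with $\lfloor(n+1)/2\rfloor$ nodes. They are determined by the first $n$ cumulants.

**Theorem 2 (an optimal formula).** The approximation
$$
\Pi_N=\frac1{2\pi}\int_{|k|\le1/\ln N}\Big(\sum_j\pi_je^{ik\xi_j}\Big)^Ne^{-ikA}\,dk\tag{6}
$$
satisfies $-N^{-\beta}\ln\sup_{q\in\mathcal C_n}|\Pi_N-Q_N(A)|\to E(y,\nu)$.

By Eq. (2), the best possible relative error has exponent $E-f$. The next theorem says when this exponent is positive. For $y\ge y_c$, put
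$$
\nu_c(y)=c\,z_*(y)^\alpha .
$$

**Theorem 3 (the number of cumulants needed).**

(a) For $y<y_c$, one has $E(y,\nu)>f(y)$ if and only if $\nu>0$. For $y\ge y_c$, one has $E(y,\nu)>f(y)$ if and only if $\nu>\nu_c(y)$. In all other cases $E=f$.

(b) Let $y>y_c$ and $\nu<\nu_c(y)$. There is $\kappa>0$ such that, for each large $N$, some density $q\le2p$ has the same first $n$ cumulants as $p$ and satisfies $Q_N(A)\le e^{-\kappa N^\beta}P_N(A)$.

Thus a condensate of size $x_*=z_*L$ becomes visible to the cumulants at order $n\simeq c\,x_*^\alpha$. Below this order, the cumulants and the bound $q\le2p$ do not even determine the large-deviation function. Above it, they determine $Q_N(A)$ with an exponentially small relative error.

As an example, take case (II) with $\alpha=1/2$ at $y=y_c$. Here $\sigma^2=120$, $z_*=120^{2/3}$ and $\nu_c\simeq1.88$. In Eq. (5), $z_0=120^{2/3}t^2$, where $t\simeq1.10+0.24i$ solves $2t^3-3t+1-i=0$. This gives $E(y_c,\infty)-f(y_c)\simeq0.67$. On the exponential scale, the best worst-case relative error is therefore about $e^{-0.67N^{1/3}}$, even when every cumulant is used.

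## III. The error exponent for one summand on a Gaussian background

In this section $\sigma>0$ is arbitrary and $M$ is any large parameter.

### A. Properties of $U$ and $E$

*The potential.* Integration by parts gives $\int_0^1g_t(1)\,d(t^\alpha)=1/c$. Since $g_t(z)=g_1(z/t)$, it follows that
$$
|x|^\alpha=c\int_0^{|x|}g_t(x)\,d(t^\alpha),\qquad x\in\Sigma .
$$
The function $g_t$ vanishes on $\Sigma_t$ and is positive elsewhere. Comparing this identity and its derivative with Eq. (3), we obtain
$$
U(x)=|x|^\alpha\ \text{ on }\Sigma_a,\qquad U(x)<|x|^\alpha\ \text{ on }\Sigma\setminus\Sigma_a,\qquad G(x)<\alpha x^{\alpha-1}\ \text{ for }x>a,\tag{7}
$$
and $G(a)=\alpha a^{\alpha-1}$. Moreover, $U$ is continuous and nonnegative on $\mathbb C$, and $U(z)=\nu\ln|z|+O(1)$ at infinity. The density of $m$ on $\Sigma_a$ is at least a positive constant times $\sqrt{a-|s|}$.

*Biane's curve.* The following construction is from Ref. [12]. It has been used as a steepest-descent contour in random matrix theory [14]. Put
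$$
I(x,v)=\sigma^2\int\frac{dm(s)}{(x-s)^2+v^2}.
$$
The function $I(x,0)$ is infinite on $\Sigma_a$ and decreases to zero on either side. Hence $\{x:I(x,0)>1\}$ is an interval $(b_-,b_+)\supset\Sigma_a$. Since $Y'(x)=1-I(x,0)$ for $x>a$, this agrees with the earlier definition of $b_+$.

For $x\in(b_-,b_+)$ let $v(x)>0$ solve $I(x,v)=1$, and let $v(x)=0$ elsewhere. The curve $\zeta(x)=x+iv(x)$ is continuous, and it is real analytic away from $b_\pm$. Direct calculation gives
$$
\partial_v\Phi(x+iv)=\frac{v\,(I-1)}{\sigma^2},\qquad \operatorname{Im}Y(x+iv)=v\,(1-I).\tag{8}
$$
Thus $\Phi(x+iv)$ increases strictly for $0\le v\le v(x)$ and decreases afterwards. Also, $Y$ is real on the curve and nowhere else in the open upper half-plane.

For $x\ne b_\pm$ we have $\operatorname{Re}Y'(\zeta(x))>0$. This is clear where $v=0$. Where $v>0$, it follows from $\operatorname{Re}(\zeta-s)^{-2}<|\zeta-s|^{-2}$. Since $\operatorname{Re}\zeta'=1$, we obtain
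$$
\frac{d}{dx}Y(\zeta)=\frac1{\operatorname{Re}[1/Y'(\zeta)]}>0,\qquad
\frac d{dx}\Phi(\zeta)=\frac{Y(\zeta)-y}{\sigma^2}.\tag{9}
$$
So $Y\circ\zeta$ is an increasing bijection of $\mathbb R$. It satisfies $Y(b_-)<0$ and $Y(b_+)=y_b>a$. Therefore $z_0$ is well defined. For $y<y_b$, it is the unique minimizer of $\Phi$ on the curve, so that
$$
S=\min_{x\in\mathbb R}\,\max_{v\ge0}\,\Phi(x+iv)\qquad(y<y_b).\tag{10}
$$

*Continuity of $E$.* Let $x_0=b_+$ if $y<y_b$, and let $x_0=z_0$ otherwise. In both cases $F(y,x_0)\ge\Phi(x_0)\ge S$. If $z_*>a$, then Eq. (7) gives $Y(z_*)<y$, which forces $y>y_b$ and $z_*>x_0$. Since $z_*$ is the only possible positive local minimizer of $F$, Eq. (4) is equivalent to
$$
E=\min\Big\{S,\ \min_{x\ge x_0}F(y,x)\Big\}.\tag{11}
$$
The points $z_0$ and $x_0$ are determined by strictly monotone equations that depend continuously on the parameters, and their definitions match at $y_b$ and $y_a$. Hence $E$ is jointly continuous in $(y,\nu,\sigma)$ for $0<\nu<\infty$.

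*The limit $\nu\to0$.* We have $b_+\le a+\sigma\sqrt\nu$, and the Cauchy–Schwarz inequality gives $y_b\le b_++\sigma\sqrt\nu$. Thus $z_0$ is eventually real and tends to zero. It follows that $S\to y^2/(2\sigma^2)$ and $E(y,\nu)\to f(y)$.

*The limit $\nu\to\infty$.* As $a$ grows, $U$ increases to a function $U_\infty$. For $a>y$ we have $y<y_b$, and $E$ is given by Eq. (10). The inner maximum there is continuous in $x$, increases with $a$, and is at least $(y-x)^2/(2\sigma^2)$. By compactness, $E(y,\nu)$ converges to the right side of Eq. (10) with $U_\infty$ in place of $U$.

For $z\notin\Sigma$ and large $t$, $g_t(z)$ is of order $t^{-1/2}$ in case (I) and of order $t^{-1}$ in case (II). So $U_\infty=\infty$ off $\Sigma$ if $\vartheta\ge\pi/2$. Otherwise $U_\infty$ is continuous, harmonic off $\Sigma$, homogeneous of degree $\alpha$, and equal to $|x|^\alpha$ on $\Sigma$. Separation of variables then gives
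$$
U_\infty=\operatorname{Re}\mathcal U\ge|z|^\alpha,\qquad \mathcal U(z)=(1-i\tan\vartheta)\,z^\alpha\quad(\operatorname{Im}z>0).\tag{12}
$$
The function $\mathcal U$ extends analytically to $\mathbb C\setminus\Sigma$ by reflection.

In this case Eqs. (8)–(10) also hold for $a=\infty$. The density of $m$ is then proportional to $|s|^{\alpha-1}$ on $\Sigma$, and $G=\mathcal U'$. Also $b_+=y_b=\infty$, and $b_-=-\infty$ in case (II). We conclude that $E(y,\nu)\to E(y,\infty)$ in all cases. Since $Y'(z_0)\ne0$, the function (5) is real analytic in $(y,\sigma)$.

### B. The linear problem

Call a finite measure *$n$-null* if it annihilates all polynomials of degree at most $n$. This property is preserved under convolution with any measure that has finite moments. For $K\ge1$, let
$$
\psi(z)=e^{-M(z-y)^2/(2\sigma^2)},\qquad
V_K(x)=\begin{cases}x^\alpha, & x\ge0,\\ K|x|^\alpha, & x<0.\end{cases}
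$$
The function $V_K$ is subadditive. Given $\nu<\infty$ and $\eta>0$, we can choose $K$, independently of $\sigma$, such that $U\le V_K+\eta$ on $\mathbb R$. In case (II) we always take $K=1$.

**Proposition 4.** Let $n/M\to\nu$, and write $E=E(y,\nu)$.

(a) Let $0<\nu<\infty$ and $U\le V_K+\eta$ on $\mathbb R$. Uniformly over $n$-null signed measures $h$ on $\mathbb R$,
$$
\Big|\int\psi\,dh\Big|\le e^{-M[E-\eta-o(1)]}\int e^{MV_K}\,d|h| .
$$

(b) Let $0<\nu\le\infty$ and $E<\infty$. If $\nu<\infty$, assume also that $y\notin\{y_b,y_a\}$. Then there are $n$-null signed measures $h$ on $\Sigma$ such that, for every fixed $\theta<1$,
$$
\Big|\int\psi\,dh\Big|\ge e^{-M[E+o(1)]},\qquad \int e^{\theta M|x|^\alpha}d|h|\le e^{o(M)} .
$$

For $\nu<\infty$, both parts use the same polynomial and the same contour.

*The polynomial.* Take $\ell=n$ for part (a) and $\ell=n+2$ for part (b). Let $t_0<\dots<t_\ell$ divide $\Sigma_a$ into $\ell$ intervals of equal $m$-measure, and put
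$$
\Omega(z)=\exp\Big(-\frac\ell\nu\int\ln|s|\,dm(s)\Big)\prod_{j=0}^{\ell}(z-t_j).
$$
The measures $M^{-1}\sum_j\delta_{t_j}$ converge weakly to $m$. Hence $M^{-1}\ln|\Omega|\to U$ and $M^{-1}\Omega'/\Omega\to G$ locally uniformly off $\Sigma_a$. In addition, uniformly in $x\in\mathbb R$ and in $j$,
$$
M^{-1}\ln|\Omega(x)|\le U(x)+o(1)\ln(2+|x|),\qquad M^{-1}\ln|\Omega'(t_j)|\ge|t_j|^\alpha-o(1).\tag{13}
$$

To obtain the first bound for $|x|\le2a$, replace $\ln|x-s|$ by $\ln\max(|x-s|,\delta)$, use weak convergence, and let $\delta\to0$ using Dini's theorem. For $|x|>2a$, write $\ln|x-s|=\ln|x|+\ln|1-s/x|$.

For the second bound, let $i\ne j$. Then $\ln|t_j-t_i|$ is at least the $m$-average of $\ln|t_j-s|$ over the interval adjacent to $t_i$ on the side of $t_j$. Summing over $i$ gives $\ln|\Omega'(t_j)|\ge(\ell/\nu)U(t_j)$, and Eq. (7) applies.

*The contour.* Follow $\zeta(x)$ from $x=b_-$ to $x=x_0$, descend vertically to $x_0$, and close the path with its mirror image. By Eqs. (8) and (9), $\Phi\ge S$ on this contour, with equality only at $z_0$ and $\bar z_0$. Equation (9) also gives $\Phi\ge S$ on $(-\infty,b_-]$.

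Fix $\delta>0$. Move $x_0$ slightly to the right if $x_0=a$, and approximate the path by a polygon. This gives a simple, positively oriented contour $\Lambda$ around $\Sigma_a$. It meets the real axis only at $b_-$ and at one point of $[x_0,x_0+\delta]$. It has a compact neighborhood, disjoint from $\Sigma_a$, on which $\Phi\ge S-\delta$. Therefore
$$
\mathcal I(x)=\frac1{2\pi i}\oint_\Lambda\frac{\psi(z)\,dz}{\Omega(z)(z-x)}
\qquad\text{satisfies}\qquad|\mathcal I(x)|\le e^{-M[S-\delta-o(1)]}\tag{14}
$$
uniformly in $x\notin\Lambda$. For $x$ close to $\Lambda$, this follows by subtracting from $\psi/\Omega$ its value at $x$ and using Cauchy's estimate.

### C. Upper bound: Proof of Proposition 4(a)

Let $H$ be the polynomial of degree at most $\ell$ that interpolates $\psi$ at the points $t_j$. Hermite's interpolation formula gives, for $x\notin\Lambda$,
$$
\psi(x)-H(x)=\Omega(x)\,\mathcal I(x)+\psi(x)\,\mathbf 1\{x\text{ is outside }\Lambda\}.\tag{15}
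$$
Since $U$ grows logarithmically, Eq. (13) gives $|\Omega|\le e^{M[V_K+\eta+o(1)]}$ on $\mathbb R$. Together with Eq. (14), this bounds the first term.

The second term is present only if $x\ge x_0$ or $x\le b_-$. For $x\ge x_0$, Eq. (11) gives $\psi e^{-MV_K}=e^{-MF(y,x)}\le e^{-ME}$. For $x\le b_-$, we have $\psi e^{-MV_K}\le e^{-M(\Phi-\eta)}\le e^{-M(S-\eta)}$.

Thus $|\psi-H|\le e^{-M[E-\eta-\delta-o(1)]}e^{MV_K}$ on $\mathbb R$. An $n$-null measure annihilates $H$, and $\delta$ is arbitrary. This proves part (a). ∎

### D. Lower bound: Proof of Proposition 4(b)

It is enough to construct a complex measure, since its real or imaginary part will then serve.

*Complex saddle, $y<y_b$.* Here $E=S$. Take
$$
h=\sum_j\frac{t_j-\bar z_0}{\Omega'(t_j)}\,\delta_{t_j},\qquad\text{so that}\qquad
\int\psi\,dh=\frac1{2\pi i}\oint\frac{(z-\bar z_0)\,\psi(z)}{\Omega(z)}\,dz .
$$
This measure is $n$-null because $\deg\Omega=n+3$. Its weighted norm is at most $e^{o(M)}$ by Eq. (13).

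We integrate along the exact contour near $z_0$ and $\bar z_0$, and along a polygonal approximation with $\Phi>S$ elsewhere. Near $z_0$, write $\psi/\Omega=e^{-M\Psi_M}$. Then $\operatorname{Re}\Psi_M\to\Phi$ and $\Psi_M'\to(Y-y)/\sigma^2$ uniformly. Since $Y'(z_0)\neq0$, the function $\Psi_M$ has a simple critical point $z_M\to z_0$. By Eq. (9), the minimum of $\Phi$ along the contour at $z_0$ is nondegenerate.

Translate a short arc around $z_0$ by $z_M-z_0$ and apply Laplace's method. The contribution of this arc has modulus
$$
\big|e^{-M\Psi_M(z_M)}\big|\,\big(2\pi M|\Psi_M''(z_M)|\big)^{-1/2}\,\big(|z_0-\bar z_0|+o(1)\big)=e^{-M[S+o(1)]}.
$$
The mirror arc contributes $o(1)$ times this amount, because the factor $z-\bar z_0$ vanishes at $\bar z_0$. The rest of the contour contributes exponentially less.

*Real saddle, $y_b<y<y_a$ and $E=S$.* Omit the factor $z-\bar z_0$. The contour crosses the single saddle $z_0\in(a,b_+)$ vertically, and $Y'(z_0)<0$. The same calculation gives $e^{-M[S+o(1)]}$.

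*Condensate, $E<S$.* This covers all remaining cases with $\nu<\infty$. Indeed, if $y>y_a$, then $z_*>a$ and $F(y,\cdot)$ decreases on $[a,z_*]$, so $f_2<S$.

We now have $E=f_2$ and $z_*>x_0$. Choose $\delta<\min(S-E,\,z_*-x_0)$, and take
$$
h=e^{-Mz_*^\alpha}\Big(\delta_{z_*}-\sum_j\lambda_j(z_*)\,\delta_{t_j}\Big),\qquad
\lambda_j(x)=\frac{\Omega(x)}{\Omega'(t_j)(x-t_j)} .\tag{16}
$$
This measure is $n$-null by Lagrange's formula. Its weighted norm is at most $e^{o(M)}$ by Eqs. (7) and (13). Equations (14) and (15) give
$$
\int\psi\,dh=e^{-Mf_2}+O\big(e^{-M[S-\delta-o(1)]}\big),
$$
and the first term dominates.

*All moments, $\nu=\infty$.* Let $h$ be the jump across $\Sigma$ of the function $(z-\bar z_0)e^{-M\mathcal U(z)}$. Apart from the linear factor, this is Stieltjes' classical construction [9]. We have $|h(x)|\le C(1+|x|)e^{-M|x|^\alpha}$, which gives the required norm bound. By Eq. (12), contours can be closed at infinity, so all moments of $h$ vanish.

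To evaluate $\int\psi h\,dx$, deform the two sides of $\Sigma$ to the curve $\zeta(x)$, $x>b_-$, and its mirror image. This is allowed because $v(x)^2\le2\sigma^2U_\infty(\zeta(x))\le C|\zeta(x)|^\alpha$, so $\psi$ has Gaussian decay in the region crossed. Far from the origin, the curve may be replaced by horizontal half-lines on which $\Phi\ge S+1$ and $\Phi$ grows quadratically. The complex-saddle calculation now applies, with $e^{M\mathcal U}$ in place of $\Omega$. ∎

## IV. The error exponent for $N$ summands

### A. Reduction to a Gaussian background

Let $\varphi_s$ be the centered Gaussian density of variance $\sigma^2s$. Write $\hat u(k)=\int e^{ikx}du$ and $\|u\|_w=\int e^{w}\,d|u|$. If $w$ is subadditive, this norm is submultiplicative under convolution. A quantity is called *negligible* if it is $O(e^{-RM})$ for every $R$. Put
$$
J=\lfloor M/\sqrt{\ln N}\rfloor,\qquad k_N=1/\ln N .
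$$
The next lemma truncates Bergström's expansion [13] at order $J$. This order is chosen so that $J\ll M\ll J\ln N$.

**Lemma 5.** Let $w\ge0$ be subadditive and nondecreasing in $|x|$ on each half-line, with $w(x)\le K(|x|^\alpha+M|x|/L)$. Let $u_1,u_2$ be probability measures of mean zero and variance $\sigma^2$, with $\int(1+|x|^3)e^w\,du_i\le C_0$. The weight and the measures may depend on $N$, while $K$ and $C_0$ are fixed. For an integer $N'\in[N/2,2N]$, put
$$
T=\sum_{j=0}^J\binom{N'}{j}(u_1-u_2)^{*j}*u_2^{*(J-j)} .
$$
The following estimates hold uniformly.

(i) The difference $\hat u_1^{N'}-\hat T\,\hat u_2^{N'-J}$ is negligible for $|k|\le k_N$. Moreover, $|\hat T(k)|\le e^{O(M\sqrt{\ln N})}$ for all $k$.

(ii) For fixed $0<\varepsilon<1$ and $\varepsilon N/4\le s\le\varepsilon N$, both $\|T*\varphi_s\|_w$ and $\sup_x e^{w(x)}\varphi_s(x)$ are at most $e^{M[C_1\varepsilon^\beta+o(1)]}$. The constant $C_1$ depends only on $K$, $\alpha$ and $\sigma$.

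The proof is in the Appendix. We use the lemma in both directions. With $u_2=\varphi_1$, it expresses a convolution power through a Gaussian. With $u_1=\varphi_1$, it expresses a Gaussian through a convolution power.

We also need Proposition 4 in the original variables, for the weight $\theta V_K(x)$ and the kernel $\varphi_{sN}(y'L-x)$. Substituting $x=Lz$ gives the problem of Sec. III, up to a power of $N$, with $(M,\sigma^2,\nu,y)$ replaced by $(\theta M,\theta s\sigma^2,\nu/\theta,y')$. In units of $M$, its exponent is
$$
\theta\,E(y',\nu/\theta)\big|_{\sigma^2\to\theta s\sigma^2}.\tag{17}
$$
By Sec. III A, this tends to $E(y,\nu)$ as $(\theta,s,y')\to(1,1,y)$.

### B. Upper bound and the optimal formula

For a probability measure $u$, let
$$
\mathcal P[u]=\frac1{2\pi}\int_{|k|\le k_N}\hat u(k)^Ne^{-ikA}\,dk .
$$

The densities $q\in\mathcal C_n$ are uniformly bounded and have variance $\sigma^2$. Hence $1-|\hat q(k)|^2\ge\kappa\min(k^2,1)$ with a uniform $\kappa>0$. To see this, note that the left side is the average of $1-\cos kx$ under the symmetrization of $q$. That density is bounded and gives mass at least $1/2$ to $[-2\sigma,2\sigma]$. By Plancherel's theorem,
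$$
Q_N(A)-\mathcal P[q]\ \text{ is negligible, uniformly in }q\in\mathcal C_n .\tag{18}
$$

Call a family of probability measures on $\Sigma$ *tame* if, for each $\theta<1$, the integrals $\int e^{\theta|x|^\alpha}du$ are bounded over the family. We claim that, for any tame family,
$$
\liminf_{N\to\infty}\,-M^{-1}\ln\sup_u\big|\mathcal P[u]-\mathcal P[p]\big|\ \ge\ E(y,\nu),\tag{19}
$$
where $u$ ranges over the members that share the first $n\ge2$ moments of $p$.

Suppose first that $0<\nu<\infty$. Translate $u$ and $p$ by $-\mu$, which replaces $A$ by $yL$. Put $h=u-p$ and $u^{(t)}=p+th$. Then
$$
\hat u^N-\hat p^N=N\hat h\int_0^1\big(\hat u^{(t)}\big)^{N-1}dt .
$$
Fix $0<\theta<1$ and $\eta>0$, and choose $K$ as in Proposition 4(a) for the mass $\nu/\theta$. Apply Lemma 5 with $w=\theta V_K$, $u_1=u^{(t)}$, $u_2=\varphi_1$ and $N'=N-1$. Denote the resulting measure by $T_t$. After part (i) is used, the Gaussian factor makes the range $|k|>k_N$ negligible. Up to a negligible error, therefore,
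$$
\mathcal P[u]-\mathcal P[p]=N\int_0^1\big(h_t*\varphi_{(1-\varepsilon)N}\big)(yL)\,dt,\qquad h_t=h*T_t*\varphi_{\varepsilon N-1-J}.
$$
The measure $h_t$ is $n$-null, and part (ii) gives $\|h_t\|_w\le e^{M[C_1\varepsilon^\beta+o(1)]}$. By Proposition 4(a), the left side of Eq. (19) is at least the exponent (17), with $s=1-\varepsilon$ and $y'=y$, minus $\eta+C_1\varepsilon^\beta$. Letting $\varepsilon\to0$, then $\eta\to0$, and then $\theta\to1$ proves the claim.

For $\nu=0$, replace Proposition 4(a) by the pointwise bound $\psi\le e^{-Mf}e^{MV_1}$. For $\nu=\infty$, use only the first $\lfloor\nu'M\rfloor$ moments and let $\nu'\to\infty$.

The family $\mathcal C_3$ is tame. Equations (18) and (19) therefore give the upper bound on $\Delta_{N,n}$ in Theorem 1.

The Gauss rules are tame as well. Their nodes lie in $\Sigma$ and their weights are positive. By Markov's remainder formula [15], a rule with $r$ nodes does not overestimate the integral of a polynomial whose $2r$th derivative is nonnegative. In particular, its even moments are at most those of $p$. The mass that it gives to $\{|x|\ge t\}$ is therefore at most
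$$
t^{-2j}\,\frac{\Gamma((2j+1)/\alpha)}{\Gamma(1/\alpha)}=e^{-t^\alpha+O(\ln t)},
$$
where we chose $2j=\alpha t^\alpha+O(1)$.

The rule in Eq. (6) reproduces at least $n-1$ moments. Equations (18) and (19) thus give the upper bound on its error. That error is at least $\Delta_{N,n}/2$, so Theorem 2 will follow from the lower bound on $\Delta_{N,n}$, which we prove next.

### C. Lower bound

Let $0<\nu\le\infty$ and $E=E(y,\nu)<\infty$. Fix $0<\eta<1$ and put $R=2E+6$. Let $\tilde p$ denote $p$ translated by $-\mu$. We construct a perturbation of $p$ in three steps.

*Step 1: a perturbation for the Gaussian background.* Apply Proposition 4(b) in the form (17), with a weight parameter slightly larger than 1. We obtain $\tau>1$ and $\delta>0$, with $(\tau-1)R\le\eta/2$ and $\tau\delta^\alpha\le\eta$, that have the following property. For every sufficiently small $\varepsilon>0$ and all large $N$, there is an $n$-null measure $h'$ on $\Sigma$ with
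$$
\|h'\|_{\tau|x|^\alpha}\le1,\qquad\big|(h'*\varphi_{(1+\varepsilon)N})((y-\delta)L)\big|\ge e^{-M(E+\eta)} .
$$
Here $\delta$ is chosen so that $y-\delta$ avoids the two exceptional values of Proposition 4(b) at $\varepsilon=0$, and hence for all small $\varepsilon$.

Let $h_0$ be $h'$ translated by $\delta L$. Its total variation is at most 1, and $\|h_0\|_{\tau|x|^\alpha}\le e^{\eta M}$.

*Step 2: replacing the Gaussian by $\tilde p^{*(N-1)}$.* Choose $\theta\in(1/2,1)$ with $(\tau-\theta)R\le\eta$, and let $W=\{x:V_K(x)\le RM\}$. In case (I), take $K$ so large that $W\subset[-\delta L/2,\infty)$. In case (II), take $K=1$. Finally, take $\varepsilon$ so small that $2C_1\varepsilon^\beta<\eta$.

Apply Lemma 5 with $w=\theta V_K$, $u_1=\varphi_1$, $u_2=\tilde p$ and $N'=N-1+J$. Put $r=T*\varphi_{\varepsilon N+1-J}$. By part (i) and Fourier inversion,
$$
\varphi_{(1+\varepsilon)N}-r*\tilde p^{*(N-1)}\ \text{ is negligible, uniformly on }\mathbb R .
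$$
Split the Gaussian factor in $r$ into two equal convolution factors. Part (ii) then gives $\|r\|_w\le e^{\eta M}$ and $|r|\le e^{\eta M-w}$ for large $N$.

Let $h_1=h_0*(r\mathbf 1_W)$. This function is $n$-null and is supported in $\Sigma$. On $W$ we have $\tau|x|^\alpha\le w(x)+\eta M$, so
$$
|h_1(x)|\le e^{3\eta M-\tau|x|^\alpha}.
$$
The discarded part of $r$ has total variation at most $e^{M(\eta-\theta R)}\le e^{-M(E+2)}$, and $\tilde p^{*(N-1)}$ is bounded by $\sup p$. Therefore
$$
\big|(h_1*\tilde p^{*(N-1)})(yL)\big|\ge\tfrac12e^{-M(E+\eta)} .
$$

*Step 3: the nonlinear terms.* Put $h(x)=e^{-4\eta M}h_1(x-\mu)$. Since $\mu\ge0$, this function is supported in $\Sigma$. Since $\tau>1$ and $\ln\rho=o(|x|^\alpha)$,
$$
\sup_{x\in\Sigma}\frac{|h(x)|}{\min(\rho(x),1)\,p(x)}\to0 .\tag{20}
$$
Thus $p+th\in\mathcal C_n$ for all $|t|\le1$ when $N$ is large.

The function $B(t)=(p+th)^{*N}(A)-P_N(A)$ is a polynomial of degree at most $N$. Its derivative at zero is $N(h*p^{*(N-1)})(A)$. Bernstein's inequality states that $|B'(0)|\le N\max_{|t|\le1}|B(t)|$. Hence
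$$
\Delta_{N,n}\ge\big|(h*p^{*(N-1)})(A)\big|\ge\tfrac12e^{-M(E+5\eta)} .\tag{21}
$$
Since $\eta$ is arbitrary, this is the required bound.

For $\nu=0$, use $\mathcal C_n\supset\mathcal C_{\lceil\nu'M\rceil}$ and let $\nu'\to0$. If $E=\infty$, no lower bound is needed. Theorems 1 and 2 are proved. ∎

### D. Homogeneous and condensed phases: Proof of Theorem 3

*Part (a).* By Theorem 1, $E$ is nondecreasing in $\nu$. It therefore suffices to treat $0<\nu<\infty$. We first show that $S>f$ whenever $y<y_a$.

If $y<y_b$, put $x=\operatorname{Re}z_0$. Then $S>\Phi(x)$ by Eq. (8), and there are three possibilities.

- If $x<0$, then $\Phi(x)\ge y^2/(2\sigma^2)\ge f$.
- If $0\le x\le a$, then $\Phi(x)=F(y,x)\ge f$.
- If $x>a$, then $\Phi(x)\ge\Phi(a)\ge f$, because $Y>y$ on $[a,\infty)$.

If $y_b\le y<y_a$, then $Y>y$ on $[a,z_0)$, so again $S>\Phi(a)\ge f$. For $y\ge y_a$ we have $S=F(y,a)\ge f$.

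In the homogeneous phase, $F(y,z)>f$ for every $z>0$. Hence $E>f$. For $y\ge y_c$ we have $f_2=f$. If $a>z_*$, then $y<y_a$ and $E=S>f$. If $a=z_*$, then $y=y_a$ and $E=S=f$. If $a<z_*$, then $E=\min(S,f_2)=f$.

*Part (b).* After increasing $\nu$ slightly, we may assume that $n=\lceil\nu M\rceil$ with $0<\nu<\nu_c$. Fix $a'$ with $a<a'<z_*$. We remove the part of $p$ beyond $a'L$ and then restore the first $n$ moments.

Use the polynomials $\lambda_j$ of Eq. (16), now with $\ell=n$. For $0\le s\le1$, set
$$
d_j(s)=\int_{a'L}^\infty\lambda_j\Big(\frac{x-s}L\Big)\,p(x)\,dx .
$$
By Lagrange's formula, $\sum_jd_j(s)\,\delta_{Lt_j+s}$ has the same moments of orders $0,\dots,n$ as $p\,\mathbf 1_{x>a'L}$.

By Eq. (7) and the logarithmic growth of $U$, the ratio $U(z)/z^\alpha$ is bounded away from 1 for $z\ge(a+a')/2$. Equation (13) then gives $|d_j(s)|\le e^{-M(|t_j|^\alpha+\kappa_1)}$ for some $\kappa_1>0$.

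Average the discrete measures over $s\in[0,1]$. The result is a function $h$ supported in $\Sigma\cap[-aL,aL+1]$, with
$$
|h|\le C(n+1)e^{-\kappa_1M}p\le p
$$
for large $N$. Therefore $q=p\,\mathbf 1_{x\le a'L}+h$ is a probability density. It satisfies $q\le2p$ and has the first $n$ moments of $p$.

To bound $Q_N(A)$, put $\tilde V(z)=|z|^\alpha$ for $z\le0$. For $z>0$, put
$$
\tilde V(z)=\min\Big\{\sum_i z_i^\alpha:\ \sum_iz_i=z,\ 0<z_i\le a'\Big\}
=\lfloor z/a'\rfloor\,a'^\alpha+\big(z-a'\lfloor z/a'\rfloor\big)^\alpha .
$$
This function is continuous and subadditive. It equals $|z|^\alpha$ for $z\le a'$, and it exceeds $z^\alpha$ for $z>a'$.

For $0<\theta<1$, the weight $w(x)=\theta M\tilde V(x/L)$ satisfies the assumptions of Lemma 5. It equals $\theta|x|^\alpha$ on the support of $q$. Apply the lemma with $u_1$ the centered version of $q$, $u_2=\varphi_1$ and $N'=N$. Together with Eq. (18) for $\rho=1$, this gives, up to a negligible term,
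$$
Q_N(A)\le\|T*\varphi_{\varepsilon N-J}\|_w\ \sup_x e^{-w(x)}\varphi_{(1-\varepsilon)N}(yL-x).
$$
Letting $\varepsilon\to0$ and $\theta\to1$, we obtain
$$
\liminf_{N\to\infty}-M^{-1}\ln Q_N(A)\ge\min_z\Big[\tilde V(z)+\frac{(y-z)^2}{2\sigma^2}\Big]>f(y).
$$
The last inequality is strict because the unique minimizer of $F$ is $z_*>a'$. Comparison with Eq. (2) finishes the proof. ∎

The density form of Eq. (2), which we just used, also follows from these arguments. The last calculation, with $q=p$ and $|z|^\alpha$ in place of $\tilde V$, gives the upper bound on $P_N(A)$. The lower bound follows from Eq. (21) and $|h|\le p$ by letting $\nu\to0$.

### E. Extension to a density that does not depend on $N$

The densities constructed in Sec. IV C depend on $N$. When all cumulants are known, a single density suffices. Fix $y$ with $E=E(y,\infty)<\infty$, and let $\Pi_1,\Pi_2,\dots$ be any sequence of predictions. Then there is $q\in\mathcal C_\infty$ such that
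$$
\limsup_{N\to\infty}N^{-\beta}\ln|Q_N(A)-\Pi_N|\ge-E .\tag{22}
$$

To prove this, use the distance $\operatorname{ess\,sup}|q-q'|/[\min(\rho,1)p]$. Let $X\subset\mathcal C_\infty$ be the closed unit ball around $p$, which is a complete metric space. Let $O_j$ be the set of $q\in X$ for which $|Q_N(A)-\Pi_N|>e^{-M(E+1/j)}$ for some $N\ge j$. This set is open.

It is also dense. The densities $q$ at distance less than 1 from $p$ are dense in $X$. For each of them, the construction of Sec. IV C works with $q$ as the unperturbed density, since $q$ is bounded and tame. It gives $q+th$ whose $N$th convolution power differs from $Q_N$ at $A$ by at least $\frac12e^{-M(E+5\eta)}$. By Eq. (20), $q+th\to q$ in $X$. If $5\eta<1/j$ and $N$ is large, one of these two densities lies in $O_j$.

By Baire's theorem, $\bigcap_jO_j$ is nonempty. Each of its members satisfies Eq. (22).

## V. Summary and discussion

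We found the exact exponent $E(y,\nu)$ of the smallest worst-case error with which $P_N(A)$ can be computed from $\nu N^\beta$ cumulants, in the intermediate regime of the distributions (1). The Gauss-quadrature formula (6) attains this exponent.

The result limits the theory of Ref. [5] in three ways. First, a fixed number of cumulants, or any number $o(N^\beta)$, cannot give a worst-case relative error that is exponentially small in $N^\beta$. Second, in the condensed phase such accuracy requires $\nu>\nu_c(y)$. Third, when $\vartheta<\pi/2$, no resummation can improve on the exponent (5). None of these limits depends on $\rho$. On this scale, knowing the tail to every algebraic order is worth no more than an upper bound on it.

The limiting exponent (5) has the form of the condensed branch $f_2$, with the coefficient of $z^\alpha$ replaced by $1-i\tan\vartheta$. Unlike $f$, it is analytic at $y_c$. Expanding its saddle point at large $y$ gives
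$$
E(y,\infty)-f(y)\simeq\tfrac12\alpha^2\sigma^2\tan^2\vartheta\;y^{2\alpha-2},
$$
so the attainable gain is positive for every $y$ but tends to zero deep in the condensed phase.

The lower bounds are worst-case statements. A formula may be more accurate for the particular density $p$, and methods that use the whole density, such as that of Ref. [7], are not constrained by them. Our theorems also concern only exponents, at fixed $y$ and as $N\to\infty$. We have not determined the subexponential factors, which would be needed for quantitative statements at moderate $N$.

## Appendix: Proof of Lemma 5

*Part (i).* The third absolute moments are bounded. Hence, for large $N$ and $|k|\le k_N$,
$$
|\hat u_i(k)|\le e^{-\sigma^2k^2/4},\qquad|\hat u_1(k)-\hat u_2(k)|\le C|k|^3 .
$$
Apply Taylor's formula of order $J$ to $t\mapsto[\hat u_2+t(\hat u_1-\hat u_2)]^{N'}$ on $[0,1]$. Since $N'-J-1\ge N/4$, this gives
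$$
\big|\hat u_1^{N'}-\hat T\hat u_2^{N'-J}\big|
\le\Big(\frac{2eNC|k|^3}{J+1}\Big)^{J+1}e^{-\sigma^2Nk^2/16}
\le\big(C'\sqrt{J/N}\big)^{J+1},
$$
where the second step maximizes over $k$. Since $J/N\le N^{\beta-1}$, the right side is at most $e^{-\kappa M\sqrt{\ln N}}$ for some $\kappa>0$. It is therefore negligible. The total variation of $T$ is at most $(J+1)(4N)^J$, which gives the bound on $\hat T$.

*Part (ii).* The assumption on $w$ and the identity $NM^2/L^2=M$ give, for $s\le\varepsilon N$,
$$
\sup_x\Big[2w(x)-\frac{x^2}{4\sigma^2s}\Big]\le2C_1\varepsilon^\beta M .
$$
This implies the bound on $e^w\varphi_s$. It also gives $\int e^{2w}\varphi_s\le\sqrt2\,e^{2C_1\varepsilon^\beta M}$. By the Cauchy–Schwarz inequality and the normalization of the Hermite polynomials, the derivatives of $\varphi_s$ satisfy
$$
\|\varphi_s^{(i)}\|_w\le2\sqrt{i!}\,(\sigma^2s)^{-i/2}\,e^{C_1\varepsilon^\beta M}.
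$$

The measure $u_1-u_2$ annihilates quadratic polynomials. It is therefore the third distributional derivative of
$$
D(x)=\tfrac12\int_{t\le x}(x-t)^2\,d(u_1-u_2)(t)=-\tfrac12\int_{t>x}(x-t)^2\,d(u_1-u_2)(t).
$$
Use the first expression for $x<0$ and the second for $x>0$. The monotonicity of $w$ then gives
$$
\|D\|_w\le\tfrac12\int|t|^3e^{w(t)}\,d(u_1+u_2)(t)\le C_0 .
$$

Now $(u_1-u_2)^{*j}*\varphi_s=D^{*j}*\varphi_s^{(3j)}$. For $s\ge\varepsilon N/4$, submultiplicativity gives
$$
\|T*\varphi_s\|_w\le2C_0^J\,e^{C_1\varepsilon^\beta M}\sum_{j=0}^J\frac{(2N)^j\sqrt{(3j)!}}{j!\,(\sigma^2s)^{3j/2}}
\le2C_0^J\,e^{C_1\varepsilon^\beta M}\sum_{j=0}^J\big(C_\varepsilon\sqrt{J/N}\big)^j .
$$
The last sum is at most 2 for large $N$, and $C_0^J=e^{o(M)}$. ∎
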